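\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rN}{r^{\mathrm{NAE}}}

\title{Random $k$-SAT: One Not-All-Equal Constraint\\ Is Worth About Two Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achlioptas and Moore bounded the random $k$-SAT threshold $r_k$ from below by the threshold $\rN_k$ of its symmetric version, Not-All-Equal (NAE) $k$-SAT. We ask at what rate one kind of constraint can be exchanged for the other, and prove that for every $k\ge3$,
\[
2\;\le\;\frac{r_k}{\rN_k}\;\le\;\frac{\ln(1-2^{1-k})}{\ln(1-2^{-k})}\enspace .
\]
The same two constants compare the free energies of the two problems at every density and positive temperature, and in that comparison neither can be improved. The proof solves neither problem. Combined with the recent determination of $r_k$ by Achlioptas and Vorobyev, it confines the NAE threshold to an interval of length less than $0.19$ for every $k\ge3$. For $k=3$ the interval is $(1.980,2.134)$, whereas the second moment method stops at $1.5$.
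\end{abstract}

\section{Introduction}

In 2002, Achlioptas and Moore~\cite{AM} found the order of the random $k$-SAT threshold by making the problem harder. They asked for a satisfying assignment whose complement is also satisfying, that is, for a solution of the formula read as an instance of Not-All-Equal (NAE) $k$-SAT. The second moment method works for such solutions, although it fails for ordinary ones. Since an NAE constraint forbids twice as many assignments as a clause, the resulting bound is too small by a factor of about two. Later work recovered this factor by returning to $k$-SAT with more elaborate random variables, and the two problems have since been analyzed separately.

In this paper we ask how many random clauses one random NAE constraint is worth. There are two obvious guesses. The first is $2$, because an NAE constraint is the conjunction of a clause and its complement. The second comes from the first moment: $m$ NAE constraints leave the same expected number of solutions as $\lambda_k m$ clauses, where
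\[
\lambda_k=\frac{\ln(1-2^{1-k})}{\ln(1-2^{-k})}=2+2^{-k}+O(4^{-k})\enspace .
\]
The first guess ignores that the two clauses have the same variables. The second ignores all correlations between solutions. We show that both are nevertheless rigorous bounds, one on each side.

Fix $k\ge3$, and say that an event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. There is a constant $r_k$ such that a formula of $rn$ uniformly random $k$-clauses on $n$ variables is w.h.p.\ satisfiable if $r<r_k$ and w.h.p.\ unsatisfiable if $r>r_k$~\cite{Car,OA1}. There is a constant $\rN_k$ with the same property for NAE-satisfiability~\cite{Zak}. Our first result is

\begin{theorem}\label{thm:main}
For all $k\ge3$, \ $2\,\rN_k\le r_k\le\lambda_k\,\rN_k$.
\end{theorem}

The comparison holds away from the threshold too. If $H(\sigma)$ is the number of constraints violated by the assignment $\sigma$, let $Z=\sum_\sigma e^{-\beta H(\sigma)}$. Take a Poisson number of clauses with mean $rn$, each made of $k$ independent uniform literals. Write $\Phi_S(n,r,\beta)$ for the \emph{free energy} $n^{-1}\ex[\ln Z]$, and $\Phi_N(n,r,\beta)$ for the same quantity when the clauses are read as NAE constraints.

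\begin{theorem}\label{thm:free}
For all fixed $k\ge3$, $r>0$ and $0<\beta<\infty$,
\[
\Phi_S(n,\lambda_k r,\beta)-O(n^{-1/7})\;\le\;\Phi_N(n,r,\beta)\;\le\;\Phi_S(n,2r,\beta)\enspace .
\]
For each $k$, this fails for some $r$ and $\beta$ if $\lambda_k$ is decreased or $2$ is increased.
\end{theorem}

The side with the constant $2$ is elementary. It holds for every $n$ and needs no assumption on how the variables of a clause are chosen.

\begin{theorem}\label{thm:split}
Fix any distribution on non-empty clauses that is invariant under negating all literals. Let $X_S$ count the satisfying assignments of $\mathrm{Poisson}(2t)$ independent clauses, and let $X_N$ count the NAE-satisfying assignments of $\mathrm{Poisson}(t)$ independent clauses. Then $\ex[f(X_S)]\le\ex[f(X_N)]$ for every convex $f:\mathbb{R}\to\mathbb{R}$. In particular, $\Pr[X_S>0]\ge\Pr[X_N>0]$.
\end{theorem}

Thus the factor of two in~\cite{AM} need not have been lost. Doubling the bound proved there gives $r_k\ge2^k\ln2-1-\ln2-o_k(1)$, which is within an additive constant of the truth.

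The side with the constant $\lambda_k$ is our main contribution. It says that the symmetric problem always reaches at least as large a fraction of its first moment bound as the asymmetric one does. It also yields new bounds on the NAE threshold. Achlioptas and Vorobyev~\cite{AV} recently proved that $r_k$ equals the survey propagation prediction for all $k\ge3$, and that $r_3=4.266784\ldots$ We use their theorem only to evaluate the following interval.

\begin{corollary}\label{cor:nae}
For all $k\ge3$, $\rN_k$ lies in the interval $[r_k/\lambda_k,\,r_k/2]$, whose length is less than $0.19$. In particular, by~\cite{AV}, \ $1.980<\rN_3<2.134$.
\end{corollary}

The best earlier lower bound on $\rN_3$ that we know of is $1.514$, from 2001~\cite{ACIM}. Table~\ref{tab} gives further values.

\begin{table}[h]
\[
\begin{array}{l|ccccc}
k & 3&4&5&6&7\\ \hline
r_k & 4.267&9.931&21.117&43.37&87.79\\ \hline
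\mbox{Upper bound of~\cite{AM}} &2.41&5.19&10.74&21.83&44.01\\
\mbox{Upper bound } r_k/2 &2.13&4.97&10.56&21.69&43.90\\
\mbox{Lower bound } r_k/\lambda_k &1.98&4.80&10.39&21.51&43.72\\
\mbox{Lower bound of~\cite{AM}} &1.50&4.08&9.97&21.19&43.43
\end{array}
\]
\caption{Bounds for $\rN_k$, rounded. For $k\ge4$ the digits of $r_k$ are the numerical estimates of the survey propagation prediction in~\cite{MMZ}; we have not certified them.}\label{tab}
\end{table}

\subsection{The cost of a constraint}

We turn one random formula into the other gradually, removing constraints of one kind while adding constraints of the other. It then suffices to compare the expected \emph{cost} of the two kinds, that is, the amount by which one more constraint lowers $\ln Z$. By concavity, an NAE constraint always costs at least as much as two clauses.

In the other direction there is no such inequality: the ratio of the costs can be arbitrarily large. We therefore replace $\ln Z$ by a quantity within $o(n)$ of it, for which the cost of a constraint is computed in many small stages. At almost every stage, $k$ random literals are nearly independent. A concave potential function turns this independence into the factor $\lambda_k$, with an error that vanishes as the number of stages grows. No information about the geometry of the solutions is needed, which is why the argument covers every $k\ge3$ and every density.

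\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:first} proves the inequalities with the constant $2$ and describes the obstacle to their converse. Section~\ref{sec:ground} states three lemmas and deduces the remaining results. We prove the first lemma in Sections~\ref{sec:decor} and~\ref{sec:cost}, and the other two in Sections~\ref{sec:pot} and~\ref{sec:del}. Section~\ref{sec:conc} lists some questions.

\section{Related Work}\label{sec:related}

\subsection{The two thresholds}

After~\cite{AM}, Achlioptas and Peres~\cite{AP} proved $r_k\ge2^k\ln2-O(k)$ by weighting the solutions. Coja-Oghlan and Panagiotou~\cite{CPnae,CPsat} showed that
\begin{equation}\label{eq:asym}
\rN_k=2^{k-1}\ln2-\frac{\ln2}{2}-\frac14+o_k(1)\enspace,\qquad r_k=2^k\ln2-\frac{1+\ln2}{2}+o_k(1)\enspace .
\end{equation}
Ding, Sly and Sun~\cite{DSS} determined $r_k$ for large $k$, and~\cite{AV} does so for all $k\ge3$. We know of no counterpart of~\cite{AV} for NAE $k$-SAT. For that problem there is a variational formula for the condensation threshold~\cite{CKM}, which is a lower bound on $\rN_k$. Spatial coupling~\cite{AHMU} gives lower bounds for relaxed thresholds at which $o(n)$ violations are allowed.

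By~\eqref{eq:asym}, $r_k-2\rN_k\to(\ln2)/2$, so the first inequality of Theorem~\ref{thm:main} was already available for sufficiently large $k$. Also by~\eqref{eq:asym}, $r_k-\lambda_k\rN_k\to0$. Hence the second inequality is tight up to an additive $o_k(1)$, and~\eqref{eq:asym} does not decide it for any $k$.

\subsection{Comparison arguments}

Interpolation was brought to sparse random formulas by Franz and Leone~\cite{FL}; see also~\cite{PT,BGT}. The work closest to ours is that of Zakharov~\cite{Zak}, who used a Poisson interpolation to show that the hypergraph 2-colorability threshold is at most $\rN_k$. (By Theorem~\ref{thm:main} it is therefore at most $r_k/2$.) Theorem~\ref{thm:split} is an argument of the same kind, in the spirit of Slepian inequalities for infinitely divisible vectors~\cite{ST}.

The other direction borrows several tools. The nested averages in Section~\ref{sec:decor} are those of the Parisi formula~\cite{Gue}, and attaching such a hierarchy of Gaussian fields to a finite system is a standard device; see e.g.~\cite{Mou}. Our decorrelation estimate is related to the pinning lemma~\cite{Mon} and to stochastic localization~\cite{Eld}. That pairwise near-independence implies $k$-wise near-independence appears in~\cite{BC}. Proving a martingale inequality through a concave potential is Burkholder's method~\cite{Bur}.

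Finally, we must pass from $o(n)$ violated constraints to none. For $k$-SAT this is done by a deletion argument of OpenAI~\cite{OA2}, extended to all $k$ by Panchenko~\cite{Pan} using ideas of Carenini~\cite{Car}. We follow its outline. Its key estimate uses the fact that the two values of a variable are tested by independent sets of clauses. This is false for NAE constraints, and Section~\ref{sec:del} supplies a replacement.

\section{Exchanging constraints: first look}\label{sec:first}

Throughout, $p=2^{-k}$, $\lambda=\lambda_k$, $b=1-e^{-\beta}$ and $L(y)=-\ln(1-y)$. Thus $\lambda=L(2p)/L(p)$. Since
\begin{equation}\label{eq:lam}
0<L(2p)-2L(p)=\ln\Bigl(1+\frac{p^2}{1-2p}\Bigr)\le\frac{p^2}{1-2p}\enspace,
\end{equation}
we have $2<\lambda\le13/6$.

Assignments are points of $\{\pm1\}^n$. Given a clause, let $V$ be the set of assignments that make all its literals false. The clause forbids $V$, its complement forbids $-V$, and the NAE constraint forbids the \emph{disjoint} union $V\cup-V$.

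We will use the following property of Poisson variables. Suppose that a formula contains $\mathrm{Poisson}(t)$ independent constraints of some kind, and that a function of the formula changes by a bounded amount when a constraint is added. Then the derivative in $t$ of its expectation is the expected change caused by one more constraint of that kind.

\subsection{Splitting a constraint in two}

\noindent\textbf{Proof of Theorem~\ref{thm:split}.}
For $\theta\in[0,1]$, take $\mathrm{Poisson}(2\theta t)$ clauses and, independently, $\mathrm{Poisson}((1-\theta)t)$ NAE constraints. Let $X$ be the number of solutions. For a fresh clause, let $X^+$ and $X^-$ be the numbers of solutions in $V$ and in $-V$. As $V$ and $-V$ are disjoint and have the same distribution,
\[
\frac{d}{d\theta}\ex[f(X)]=t\,\ex\bigl[f(X-X^+)+f(X-X^-)-f(X)-f(X-X^+-X^-)\bigr]\enspace .
\]
This is at most $0$ by convexity. For the last claim take $f(x)=\max\{1-x,0\}$.\hfill$\Box$

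\medskip
Applied to uniformly random clauses on $k$ distinct variables, the theorem gives $r_k\ge2\rN_k$. The same proof works with $Z$ in place of $X$ and $f=-\ln$, where now $X^\pm=b\sum_{\sigma\in\pm V}e^{-\beta H(\sigma)}$. This gives the second inequality of Theorem~\ref{thm:free}.

\subsection{Does symmetry reduce variance?}

In Theorem~\ref{thm:split} the variables $X_S$ and $X_N$ have the same mean, and $X_N$ has at least as large a variance. This may seem to contradict~\cite{AM}. The explanation is that the number of constraints is now random. At the densities treated in~\cite{AM}, the exponentially large ratio $\ex[X_N^2]/\ex[X_N]^2$ is due to this single statistic, and becomes bounded when we fix it. Fixing it does not have the same effect on $X_S$. So one should apply the second moment method with a fixed number of constraints, and make that number Poisson only afterwards.

\subsection{Why the converse is harder}\label{sec:harder}

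A constraint that forbids a set of Gibbs probability $y$ lowers $\ln Z$ by $L(by)$. Suppose that the Gibbs measure is concentrated equally on two complementary assignments. Then a random clause costs $2pL(b/2)\le2p\ln2$ on average, while a random NAE constraint costs $2p\beta$. The ratio is unbounded in $\beta$.

At the other extreme, if the Gibbs measure is uniform and the $k$ variables are distinct, the ratio is $L(2bp)/L(bp)$. This tends to $2$ as $\beta\to0$ and to $\lambda$ as $\beta\to\infty$, which is why the constants in Theorem~\ref{thm:free} are optimal. Indeed, for small $r$, on average all but $O(r^2n+1)$ clauses have distinct variables and share none with another clause. Each of the exceptions changes $\ln Z$ by at most $\beta$. So, for fixed $k$ and $\beta$,
\[
\Phi_S=\ln2-rL(bp)+O(r^2+1/n)\enspace,\qquad\Phi_N=\ln2-rL(2bp)+O(r^2+1/n)\enspace .
\]
Choosing first $\beta$ and then $r$ proves the last sentence of Theorem~\ref{thm:free}.

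\section{Groundwork}\label{sec:ground}

\subsection{Generative models}

The thresholds are defined using independent clauses on $k$ distinct variables, which we call \emph{proper}. The free energies are defined using clauses with independent literals, and so is every random clause from here to the end of Section~\ref{sec:cost}. Discarding the improper clauses from $\mathrm{Poisson}(rn)$ such clauses removes $O(1)$ of them on average. What remains is a Poisson number of uniform proper clauses, with mean $rn-O(1)$. By monotonicity, using a Poisson rather than a fixed number of clauses does not affect the thresholds.

\subsection{Strategy and tools}

The first lemma provides a substitute for $\ln Z$ to which the first example of Section~\ref{sec:harder} does no harm.

\begin{lemma}\label{lem:cost}
For every $k\ge3$ and $0<\beta<\infty$ there is a constant $C$ with the following property. For all $n$ and all integers $T\ge2$ there is a functional $\Psi$ such that, for every $H:\{\pm1\}^n\to\mathbb{R}$,
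\begin{enumerate}
\item[(a)] $\ln Z\le\Psi(H)\le\ln Z+T/2$;
\item[(b)] for every set $A$ of assignments, the cost $u(A)=\Psi(H)-\Psi(H+\one_A)$ lies in $[0,\beta]$;
\item[(c)] for a random clause, $\ex[u(V\cup-V)]\le\lambda\,\ex[u(V)]+CT^{-1/6}$.
\end{enumerate}
\end{lemma}

The second lemma converts approximate solutions into exact ones.

\begin{lemma}\label{lem:del}
Let $k\ge3$, and let $U$ be the minimum number of violated constraints among $\mathrm{Poisson}(rn)$ random NAE constraints. If $\ex[U]=o(n)$ then $r\le\rN_k$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:free}.}
Only the first inequality remains. Take $\mathrm{Poisson}(\theta rn)$ NAE constraints and $\mathrm{Poisson}((1-\theta)\lambda rn)$ clauses. By Lemma~\ref{lem:cost},
\[
\frac{d}{d\theta}\ex[\Psi(H)]=rn\,\ex[\lambda u(V)-u(V\cup-V)]\ge-CrnT^{-1/6}\enspace .
\]
Hence $\Phi_N(n,r,\beta)\ge\Phi_S(n,\lambda r,\beta)-CrT^{-1/6}-T/(2n)$. Take $T=\lceil n^{6/7}\rceil$.\hfill$\Box$

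\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Only the second inequality remains. Suppose that $\lambda r<r_k$. At density $\lambda r$ the proper clauses are w.h.p.\ satisfiable, and $-\ln Z$ never exceeds $\beta$ times the number of clauses. Therefore $\Phi_S(n,\lambda r,\beta)\ge-o(1)$, and Theorem~\ref{thm:free} gives
\[
-o(1)\le\Phi_N(n,r,\beta)\le\ln2-\beta\,\ex[U]/n\enspace .
\]
As $\beta$ is arbitrary, $\ex[U]=o(n)$. By Lemma~\ref{lem:del}, $r\le\rN_k$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:nae}.}
The first moment gives $r_k\le(\ln2)/L(p)$. By~\eqref{eq:lam} and $L(y)\ge y/(1-y/2)$,
\[
\frac{r_k}{2}-\frac{r_k}{\lambda}\le\ln2\cdot\frac{L(2p)-2L(p)}{2L(p)L(2p)}\le\frac{\ln2}{4}\Bigl(1+\frac{p(1+p)}{2(1-2p)}\Bigr)<0.19\enspace .
\]
For $k=3$, use $\lambda_3=2.15441\ldots$\hfill$\Box$

\medskip
Lemma~\ref{lem:cost} rests on an analytic fact. For a pair $y=(y^+,y^-)$ of non-negative numbers, put
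\[
M(y)=p\,(y^++y^-)+(1-2p)\sqrt{y^+y^-}\enspace .
\]
As we will see, $M(y)\le p$ whenever $y^+$ and $y^-$ are the probabilities that $k$ independent literals are all false and all true. For $y\in[0,1]$ and $\theta\in(0,1]$ write $y^{[\theta]}=1-(1-y)^\theta$. This operation, like inequalities, applies to pairs coordinatewise.

\begin{lemma}[Potential lemma]\label{lem:pot}
There is a continuous concave function $W(\alpha,a)$, defined for pairs $\alpha,a\in[0,1]^2$ with $\alpha\le a$, such that for all $\theta\in(0,1]$,
\begin{enumerate}
\item[(i)] $\alpha^++\alpha^-\le W(\alpha,a)\le\frac{\lambda}{2}(\alpha^++\alpha^-)$;
\item[(ii)] $W(\alpha^{[\theta]},a)\ge\theta\,W(\alpha,a)$;
\item[(iii)] if $M(a)\le p$, then $W(\alpha,a)\le1$ and $W(\alpha^{[\theta]},a)\ge W(\alpha,a)^{[\theta]}$.
\end{enumerate}
\end{lemma}

\section{Decorrelating the Variables}\label{sec:decor}

Fix $H$ and let $m_j=j/T$ for $1\le j\le T$. With $g$ a standard Gaussian vector in $\mathbb{R}^n$, define functions of $h\in\mathbb{R}^n$ by
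\[
Y_{T-1}(h)=\ln\sum_\sigma e^{-\beta H(\sigma)+h\cdot\sigma}\enspace,\qquad
Y_{j-1}(h)=\frac1{m_j}\ln\ex_g\bigl[e^{m_jY_j(h+g/\sqrt n)}\bigr]\quad(1\le j<T)\enspace .
\]
We set $\Psi(H)=Y_0(0)$. Let $h_j=(g_1+\dots+g_j)/\sqrt n$. If the $g_i$ are independent copies of $g$ then, since $0<m_j\le1$ and $Y_{T-1}$ is convex, Jensen's inequality gives
\[
\ln Z\le\ex[Y_{T-1}(h_{T-1})]\le\Psi(H)\le\ln\ex\bigl[e^{Y_{T-1}(h_{T-1})}\bigr]=\ln Z+(T-1)/2\enspace .
\]
This is part (a) of Lemma~\ref{lem:cost}.

Now define a different law $\Q$ for $(g_1,\dots,g_{T-1},\sigma)$, in $T$ stages. At stage $j<T$, draw $g_j$ with density $\exp\bigl(m_j(Y_j(h_j)-Y_{j-1}(h_{j-1}))\bigr)$ relative to the standard Gaussian. At stage $T$, draw $\sigma$ with probability proportional to $e^{-\beta H(\sigma)+h_{T-1}\cdot\sigma}$. We write $\Q_j$, $\ex_j$ and $\Cov_j$ for probability, expectation and covariance given the first $j$ stages. Let $K_j=\Cov_j(\sigma)$, and let $\|\cdot\|$ denote the Frobenius norm.

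\begin{lemma}\label{lem:decor}
$\displaystyle\sum_{j=0}^{T-2}m_{j+1}^2\,\ex_0\|K_j\|^2\le2n^2$.
\end{lemma}

\begin{proof}
Let $\mu_j=\ex_j[\sigma]$ and $\Gamma_j=\nabla^2Y_j(h_j)$. The first two derivatives of each $Y_j$ are bounded, so we may differentiate the recursion. This gives $\nabla Y_j(h_j)=\mu_j$, $\Gamma_{T-1}=K_{T-1}$ and
\[
\Gamma_{j-1}=\ex_{j-1}[\Gamma_j]+m_j\Cov_{j-1}(\mu_j)\enspace .
\]
Thus $\Gamma_j=\sum_{i>j}m_i\,\ex_j[\Cov_{i-1}(\mu_i)]$, while $K_j$ is the same sum without the factors $m_i$. In the semidefinite order, therefore,
\begin{equation}\label{eq:psd}
0\preceq m_{j+1}K_j\preceq\Gamma_j\preceq K_j\preceq nI\enspace .
\end{equation}

For $1\le j<T$, Gaussian integration by parts reads $\ex_{j-1}[g_jf]=\ex_{j-1}[\nabla_{g_j}f+m_j\mu_jf/\sqrt n]$. Taking for $f$ the constant $1$ and the coordinates of $\mu_j$ and of $g_j$, we get
\[
\Cov_{j-1}(g_j,\mu_j)=\Gamma_{j-1}/\sqrt n\enspace,\qquad\Cov_{j-1}(g_j)=I+m_j\Gamma_{j-1}/n\preceq2I\enspace .
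\]
For any random vector $\xi$ and random scalar $f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\Cov(\xi,f)|^2\le\|\Cov(\xi)\|_{\rm op}\,\mathrm{Var}(f)\enspace .
\end{equation}
Apply this to $g_j$ and each coordinate of $\mu_j$, and add. The result is $\|\Gamma_{j-1}\|^2\le2n\,\ex_{j-1}|\mu_j-\mu_{j-1}|^2$. Since $(\mu_j)$ is a martingale with $|\mu_j|^2\le n$, it follows that $\sum_{j=0}^{T-2}\ex_0\|\Gamma_j\|^2\le2n^2$. Now use~\eqref{eq:psd}.
\end{proof}

Next draw a random clause, independently of the $T$ stages, and let $a_j^\pm=b\,\Q_j[\sigma\in\pm V]$. Call stage $j$ \emph{good} if $M(a_j)\le p$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
The expected number of bad stages among $1,\dots,T-1$ is at most $CT^{5/6}$, where $C$ depends only on $k$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\pi_i$ be the $\Q_j$-probability that the $i$th literal is false. Put $y^+=\prod_i\pi_i$ and $y^-=\prod_i(1-\pi_i)$. By the AM--GM inequality, $(y^+)^{1/k}+(y^-)^{1/k}\le1$. Raise this to the $k$th power and pair the $i$th and $(k-i)$th binomial terms. We obtain $y^++y^-+(2^k-2)\sqrt{y^+y^-}\le1$, that is, $M(y)\le p$. Since $b<1$ and $M$ is homogeneous and uniformly continuous on $[0,1]^2$, there is $\delta=\delta(k,\beta)>0$ such that stage $j$ is good whenever $|\Q_j[\sigma\in\pm V]-y^\pm|\le\delta$ for both signs.

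If $f$ is the indicator of an event, \eqref{eq:cs} gives $|\Cov_j(\sigma,f)|^2\le\|K_j\|$. So the covariance of $f$ with the indicator that a fresh random literal is false has mean absolute value at most $(\|K_j\|/n)^{1/2}$. Adding the literals one at a time shows that $|\Q_j[\sigma\in\pm V]-y^\pm|$ has mean at most $k(\|K_j\|/n)^{1/2}$ over the clause. By Markov's inequality,
\[
\Pr[\mbox{stage $j$ is bad}]\le\frac{2k}{\delta}\,\ex_0\bigl[(\|K_j\|/n)^{1/2}\bigr]\enspace .
\]
For $T^{5/6}\le j\le T-2$ we have $m_{j+1}\ge T^{-1/6}$. By H\"older's inequality and Lemma~\ref{lem:decor}, the sum of the expectations on the right over these $j$ is at most $T^{3/4}(2T^{1/3})^{1/4}\le2T^{5/6}$. There are at most $T^{5/6}+1$ other stages.
\end{proof}

\section{Bounding the Cost of an NAE Constraint}\label{sec:cost}

We now finish the proof of Lemma~\ref{lem:cost}. Given a set $A$, define
\begin{equation}\label{eq:rec}
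u_T=\beta\,\one_A(\sigma)\enspace,\qquad e^{-m_ju_{j-1}}=\ex_{j-1}\bigl[e^{-m_ju_j}\bigr]\quad(1\le j\le T)\enspace .
\end{equation}
By downward induction, replacing $H$ by $H+\one_A$ replaces $Y_j(h_j)$ by $Y_j(h_j)-u_j$ for every $j<T$. So $u(A)=u_0$. All the $u_j$ lie in $[0,\beta]$, which proves part (b).

Fix the clause. From now on $u_j$ denotes the sequence~\eqref{eq:rec} for $A=V\cup-V$, and $u_j^\pm$ denotes the sequence for $A=\pm V$. Put $m_{T+1}=1$, and for $0<m\le m_{j+1}$ let $\alpha_j^\pm(m)=1-e^{-mu_j^\pm}$. Since power means increase with the exponent,
\[
e^{-mu_j^\pm}\ge\ex_j\bigl[e^{-mu_T^\pm}\bigr]\ge1-a_j^\pm\enspace .
\]
Thus $\alpha_j(m)\le a_j$, and we may define the \emph{deficit}
\[
d_j(m)=\frac1m\max\bigl\{0,\;1-e^{-mu_j}-W(\alpha_j(m),a_j)\bigr\}\enspace .
\]
As $V$ and $-V$ are disjoint, Lemma~\ref{lem:pot}(i) gives $d_T(m_T)=0$. We work back to $d_0(m_1)$ by alternating two steps.

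\medskip\noindent\emph{Averaging over a stage.}
With the exponent held at $m_j$, applying $\ex_{j-1}$ to any of $e^{-m_ju_j}$, $\alpha_j(m_j)$ and $a_j$ gives the corresponding quantity at stage $j-1$. Since $W$ is concave,
\begin{equation}\label{eq:avg}
d_{j-1}(m_j)\le\ex_{j-1}[d_j(m_j)]\enspace .
\end{equation}

\noindent\emph{Lowering the exponent.}
Let $1\le j<T$ and $\theta=m_j/m_{j+1}$, so that $\alpha_j(m_j)=\alpha_j(m_{j+1})^{[\theta]}$. The function $m\mapsto(1-e^{-mu_j})/m=\int_0^{u_j}e^{-mt}\,dt$ has Lipschitz constant at most $\beta^2/2$. So Lemma~\ref{lem:pot}(ii) gives, at every stage,
\begin{equation}\label{eq:bad}
d_j(m_j)\le d_j(m_{j+1})+\frac{\beta^2}{2T}\enspace .
\end{equation}
At a good stage we can do better. Write $W(\alpha_j(m_{j+1}),a_j)=1-e^{-m_{j+1}v}$ with $v\in[0,\infty]$. Lemma~\ref{lem:pot}(iii) says that $W(\alpha_j(m_j),a_j)\ge1-e^{-m_jv}$. If $u_j\le v$ then $d_j(m_j)=0$. Otherwise,
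\begin{equation}\label{eq:good}
d_j(m_j)\le\int_v^{u_j}e^{-m_jt}\,dt\le e^{\beta/T}\int_v^{u_j}e^{-m_{j+1}t}\,dt=e^{\beta/T}d_j(m_{j+1})\enspace .
\end{equation}

Combining \eqref{eq:avg}--\eqref{eq:good}, we see that $d_0(m_1)$ is at most $e^\beta\beta^2/(2T)$ times the $\Q$-expected number of bad stages. By Lemma~\ref{lem:good}, its average over the clause is $O(T^{-1/6})$. Finally, by Lemma~\ref{lem:pot}(i),
\[
u_0-\frac{\beta^2}{2T}\le\frac{1-e^{-m_1u_0}}{m_1}\le\frac{W(\alpha_0(m_1),a_0)}{m_1}+d_0(m_1)\le\frac\lambda2(u_0^++u_0^-)+d_0(m_1)\enspace .
\]
Since $V$ and $-V$ have the same distribution, averaging over the clause gives part (c).\hfill$\Box$

\section{Proof of Lemma~\ref{lem:pot}}\label{sec:pot}

Let $G(x)=1-(1-x)^\lambda$. This function is concave, and $G(p)=2p$ by the definition of $\lambda$. On $[0,p]$ put
\[
\kappa(x)=\frac{G(x)}{x}=\int_0^1\lambda(1-tx)^{\lambda-1}\,dt\enspace,\qquad
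\eta(x)=-\frac{x^2\kappa'(x)}{\kappa(x)}=x\Bigl(1-\frac{G'(x)}{\kappa(x)}\Bigr)\enspace .
\]
Then $\kappa$ is convex and decreases from $\lambda$ to $2$. Moreover $|\kappa'|\le\lambda(\lambda-1)/2\le2$, so $0\le\eta(x)\le x^2$. For $s,z\ge0$ define
\[
B(s,z)=\frac{s+z}{p}\,G(x)=s\,\kappa(x)\enspace,\qquad\mbox{where }x=\frac{ps}{s+z}\enspace,
\]
with $B(0,0)=0$. Our potential is
\[
W(\alpha,a)=B\Bigl(\frac{\alpha^++\alpha^-}{2},\;M(a-\alpha)\Bigr)\enspace .
\]
It is designed so that (iii) is an equality for unbiased literals, that is, for $a=(p,p)$ and $\alpha^+=\alpha^-$.

The function $B$ is homogeneous of degree one and, as a perspective of $G$, concave. Being also non-negative on the quadrant, it is non-decreasing in each argument. The function $M$ has the same three properties. Hence $W$ is concave. Part (i) is the statement $2\le\kappa\le\lambda$. Part (ii) follows from $\alpha^{[\theta]}\ge\theta\alpha$ and $a-\alpha^{[\theta]}\ge\theta(a-\alpha)$.

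For part (iii), let
\[
\phi(y)=(1-y)L(y)=y\Bigl(1-\sum_{i\ge1}\frac{y^i}{i(i+1)}\Bigr)\enspace,\qquad\mbox{so that}\qquad\theta\frac{d}{d\theta}\,y^{[\theta]}=\phi(y^{[\theta]})\enspace .
\]
The power series show that $\ln\phi(e^t)$ is concave and $\ln L(e^t)$ is convex for $t<0$. Given a pair $\alpha$, we write
\[
s=\frac{\alpha^++\alpha^-}{2}\enspace,\qquad w=\sqrt{\alpha^+\alpha^-}\enspace,\qquad\bar\phi=\frac{\phi(\alpha^+)+\phi(\alpha^-)}{2}\enspace .
\]
We will reduce (iii) to the following inequality.

\begin{lemma}\label{lem:point}
Let $\alpha^\pm>0$ and $z\ge0$ satisfy $N:=z+M(\alpha)\le p$. Let $x=ps/(s+z)$, $\kappa=\kappa(x)$ and $\eta=\eta(x)$. Then $\kappa s<1$ and
\begin{equation}\label{eq:point}
\kappa\,\bar\phi\,\Bigl(1-\frac{\eta N}{ps}\Bigr)\le\phi(\kappa s)\enspace .
\end{equation}
\end{lemma}

\noindent\textbf{Proof of part (iii).}
By continuity we may assume that $0<\alpha^\pm<a^\pm$. Let $y(\theta)=W(\alpha^{[\theta]},a)$. We show that $y<1$ and $\theta y'\le\phi(y)$. Then $L(y(\theta))/\theta$ is non-increasing, which is (iii).

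Fix $\theta$, rename $\alpha^{[\theta]}$ as $\alpha$, and let $z=M(a-\alpha)$. Note that $M(a)\le p$ implies $\alpha^++\alpha^-\le1$. We claim that
\begin{equation}\label{eq:z}
\theta s'=\bar\phi\enspace,\qquad-\theta z'\ge M\bigl(\phi(\alpha^+),\phi(\alpha^-)\bigr)\ge M(\alpha)\,\bar\phi/s\enspace .
\end{equation}
The equality is immediate. The first inequality holds because $M$, being concave and homogeneous, is superadditive. For the second, suppose that $\alpha^+\ge\alpha^-$. Since $\phi(t)/t$ decreases, $\phi(\alpha^+)/\phi(\alpha^-)\le\alpha^+/\alpha^-$. Since $\alpha^+(1-\alpha^+)\ge\alpha^-(1-\alpha^-)$ and $L$ increases, the same ratio is at least $\alpha^-/\alpha^+$. Therefore $\sqrt{\phi(\alpha^+)\phi(\alpha^-)}/\bar\phi\ge w/s$, which proves~\eqref{eq:z}.

The partial derivatives of $B$ are $B_z=\kappa\eta/p\ge0$ and $B_s=\kappa-\kappa\eta z/(ps)$. So~\eqref{eq:z} bounds $\theta y'$ by the left side of~\eqref{eq:point}. Also $N\le M(a)\le p$ by superadditivity, and $y=\kappa s$. Lemma~\ref{lem:point} completes the proof.\hfill$\Box$

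\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:point}.}
Multiplying $\alpha$ and $z$ by a common factor leaves $x$, $\kappa$, $\eta$ and $N/s$ unchanged. As long as $\kappa s<1$, the ratio $\bar\phi/\phi(\kappa s)$ is non-decreasing in that factor, because $\alpha^\pm\le\kappa s$ and $\ln\phi(e^t)$ is concave. So it suffices to treat the case $N=p$.

Since $z=s(p-x)/x$, the equation $N=p$ is linear in $s$ and $w$. It can be written as
\begin{equation}\label{eq:line}
s=\tau x+(1-\tau)s_*\enspace,\qquad\mbox{where}\quad\tau=\frac wx\enspace,\quad s_*=\frac{px}{p-x+2px}\in\bigl(x,\tfrac12\bigr]\enspace .
\end{equation}
As $0<w\le s$, we have $0<\tau\le1$ and $x\le s<s_*$. We will bound both ends of this segment and interpolate.

We start with the end $s_*$. By the convexity of $\kappa(\cdot)$,
\[
\kappa-2\le|\kappa'(x)|\,(p-x)=\frac{\kappa\eta\,(p-x)}{x^2}\enspace .
\]
Using $|\kappa'|\le2$ and $2p^2\le1-2p$, we get $\kappa p^2\le2p^2+(1-2p)(p-x)=px/s_*$. Thus $\kappa s_*\le x/p\le1$, which proves $\kappa s<1$. It also gives
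\begin{equation}\label{eq:end}
(\kappa-2)s_*^2\le\eta\,\frac{s_*(p-x)}{px}=\eta\,(1-2s_*)\enspace .
\end{equation}

Next let $J=\phi(\alpha^+)+\phi(\alpha^-)-\phi(2s)$ and $\rho(t)=2L(\kappa t)/(\kappa L(2t))$. Multiplying~\eqref{eq:point} by $2s/(\kappa L(2s))$ turns it into
\begin{equation}\label{eq:goal}
\frac{s-\eta}{L(2s)}\,J\;\le\;\rho(s)\,s(1-\kappa s)-(s-\eta)(1-2s)\enspace .
\end{equation}
Since $\ln L(e^t)$ is convex, $\rho$ is non-decreasing, and $\rho\ge\rho(0^+)=1$. So the right side of~\eqref{eq:goal} is at least $P(s)$, where
\[
P(t)=\rho(x)\,t(1-\kappa t)-(t-\eta)(1-2t)\enspace .
\]
The coefficient of $t^2$ is $2-\kappa\rho(x)\le0$, so $P$ is concave. By~\eqref{eq:end}, $P(s_*)\ge\eta(1-2s_*)-(\kappa-2)s_*^2\ge0$. At the other end, where $\alpha=(x,x)$, inequality~\eqref{eq:point} is the identity $G'(x)\phi(x)=\phi(G(x))$. So~\eqref{eq:goal} is an equality there. Writing $J_0$ for the value of $J$ at $(x,x)$, we conclude from~\eqref{eq:line} that
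\[
P(s)\ge\tau P(x)=\frac{x-\eta}{L(2x)}\,\tau J_0\enspace .
\]
It remains to show that
\begin{equation}\label{eq:two}
0\le\frac{s-\eta}{L(2s)}\le\frac{x-\eta}{L(2x)}\qquad\mbox{and}\qquad0\le J\le\tau J_0\enspace .
\end{equation}

The derivative of $(t-\eta)/L(2t)$ has the sign of $\phi(2t)-2t+2\eta\le2\eta-2t^2$. Since $\eta\le x^2$ and $s\ge x$, this proves the first claim.

For the second, put $D=(1-2s)/w$ and $\gamma=\alpha^+/w$. Since $\phi''(y)=-1/(1-y)$,
\[
J=\int_0^{\alpha^+}\!\!\int_0^{\alpha^-}\frac{dy'\,dy}{1-y-y'}=w\int_0^1\!\!\int_0^1\frac{dt_1\,dt_2}{D+t_1\gamma+t_2/\gamma}\enspace .
\]
By~\eqref{eq:line}, $1-2s\ge\tau(1-2x)$, so $D\ge D_0:=(1-2x)/x\ge2$. The numbers $c=t_1\gamma+t_2/\gamma$ and $c'=t_2\gamma+t_1/\gamma$ satisfy $cc'\ge t^2$, where $t=t_1+t_2\le D$. This implies
\[
\frac1{D+c}+\frac1{D+c'}\le\frac2{D+t}\enspace .
\]
Indeed, we may assume that $cc'=t^2$. The left side is then $(2D+\Sigma)/(D^2+D\Sigma+t^2)$, a non-increasing function of $\Sigma=c+c'\ge2t$. Symmetrizing the integral in $t_1$ and $t_2$ now gives
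\[
J\le w\int_0^1\!\!\int_0^1\frac{dt_1\,dt_2}{D_0+t_1+t_2}=\tau J_0\enspace .
\]
This proves~\eqref{eq:two} and the lemma.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:del}}\label{sec:del}

In this section all constraints are NAE constraints, $n$ is large, and $C$ and $c$ denote positive constants that depend only on $k$ and $r$. Discarding the improper constraints cannot increase $U$. So we let uniform proper constraints arrive in a Poisson process of rate $1$, and take $U$ at time $t_*=rn-O(1)\le rn$.

A \emph{partial assignment} leaves some variables unset. It violates a constraint if all variables of the constraint are set and all its literals are equal. Let $T_j$ be the first time at which every partial assignment with at most $j$ unset variables violates some constraint. Thus $T_0$ is the time at which the formula stops being NAE-satisfiable. For a variable $v$, define $T_j^v\ge T_j$ in the same way after deleting $v$ and all constraints that contain it. Write $\hat t=\min\{t,t_*\}$. We will prove that
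\begin{equation}\label{eq:mom}
\ex\bigl[(\hat T_j^v-\hat T_j)^{9/8}\bigr]\le C\qquad\mbox{for all $v$ and all $j<n$.}
\end{equation}

The lemma follows from~\eqref{eq:mom} as in~\cite{OA2,Pan}. Some partial assignment with exactly $j+1$ unset variables survives until $T_{j+1}$, and each of those variables $v$ has $T_j^v\ge T_{j+1}$. Hence
\[
(j+1)(\hat T_{j+1}-\hat T_j)^{9/8}\le\sum_v(\hat T_j^v-\hat T_j)^{9/8}\enspace .
\]
By~\eqref{eq:mom} and Jensen's inequality, $\ex[\hat T_{j+1}-\hat T_j]\le C(n/(j+1))^{8/9}$. Summing gives $\ex[\hat T_j-\hat T_0]\le Cn^{8/9}j^{1/9}$. Choose $j=o(n)$ such that $U\le j$ w.h.p. On that event, unsetting one variable in each violated constraint shows that $\hat T_j=t_*$. So $\ex[t_*-\hat T_0]=o(n)$, and for every $r'<r$ we have $T_0>r'n$ w.h.p. This gives $r\le\rN_k$.

To prove~\eqref{eq:mom}, fix $v$. Given a set $S$ of partial assignments to the other $n-1$ variables, let $S_t$ consist of those members that violate no constraint avoiding $v$ up to time $t$. Let $\zeta(S)\in[0,\infty]$ be the time at which $S_t$ becomes empty, and put
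\[
\ell(S)=\ex[\zeta(S)]\enspace,\qquad\ell_R(S)=\ex[\min\{\zeta(S),R\}]\enspace .
\]
A \emph{short} constraint is a uniformly random proper NAE constraint of length $k-1$ on these $n-1$ variables. We first show that one short constraint does little damage.

\begin{lemma}\label{lem:short}
Let $A$ be the set of partial assignments that violate a short constraint. For every $S$ and every $1\le R\le rn$, \ $\ex[\ell_R(S)-\ell_R(S\setminus A)]\le CR^{1/3}$.
\end{lemma}

\begin{proof}
For non-empty $S$ let $q(S)=\Pr[S\subseteq A]$, and let $q(\emptyset)=0$. We claim that for non-empty $S$,
\begin{equation}\label{eq:q}
q(S)\le C\ell(S)^{-2/3}+C/n\enspace .
\end{equation}
Consider the variables that are set in every member of $S$. Following~\cite{Zak}, put two of them in the same class if their product is constant on $S$. Let $x_1,x_2,\dots$ be the class sizes divided by $n-1$. If $S\subseteq A$ then the variables of the short constraint lie in one class, so $q(S)\le\sum_ix_i^{k-1}$.

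Write $\ell=\ell(S)\ge1$ and $\xi(y)=\sum_{i:x_i\ge y}x_i$. Suppose that $y\ge2k/(n-1)$ and $\xi=\xi(y)>0$, so that $\xi\ge y$. On the union of the classes with $x_i\ge y$, the members of $S$ have at most $2^{\xi/y}$ distinct restrictions. Each restriction is violated at rate at least $c\,\xi^k$. A union bound therefore gives $\ell\le C(\xi/y)/\xi^k$. Hence $\xi(y)\le(C/(y\ell))^{1/(k-1)}$ and $y\le y_1:=(C/\ell)^{1/k}$. It follows that
\[
\sum_ix_i^{k-1}=(k-2)\int_0^1y^{k-3}\xi(y)\,dy\le\frac Cn+C\ell^{-\frac1{k-1}}\int_0^{y_1}y^{k-3-\frac1{k-1}}\,dy\le\frac Cn+C\ell^{-\frac{k-1}{k}}\enspace .
\]
The integral converges, and $(k-1)/k\ge2/3$, because $k\ge3$. This proves~\eqref{eq:q}.

The expectation in the lemma equals $\ex\int_0^Rq(S_t)\,dt$. By the strong Markov property, the expected time during which $0<\ell(S_t)\le y$ is at most $y$. So, by~\eqref{eq:q},
\[
\ex\int_0^Rq(S_t)\,dt\le\frac{CR}{n}+C\int_0^1\min\{R,y^{-3/2}\}\,dy\le CR^{1/3}\enspace .\qedhere
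\]
\end{proof}

Say that a list of constraints \emph{covers $S$ twice} if every member of $S$ violates at least two of them. The next lemma replaces the independence used for $k$-SAT.

\begin{lemma}\label{lem:twice}
If $1\le R\le rn$ and $\ell_R(S)\ge R/2$, then $d$ independent short constraints cover $S$ twice with probability at most $Cd^4R^{-4/3}$.
\end{lemma}

\begin{proof}
We may assume that $d\ge2$. Examine the constraints in turn, maintaining a set that is initially $S$. Call a constraint \emph{heavy} if removing its violators would lower $\ell_R$ of the current set by at least $R/(2d)$. Skip each heavy constraint, and remove the violators of each other one. The final set has $\ell_R>0$, so it is non-empty, and its members violate only heavy constraints. Thus covering $S$ twice requires two heavy constraints. By Lemma~\ref{lem:short} and Markov's inequality, each constraint is heavy with conditional probability at most $CdR^{-2/3}$. Take a union bound over pairs.
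\end{proof}

\noindent\textbf{Proof of~\eqref{eq:mom}.}
Start from the set $S$ of all partial assignments to the other $n-1$ variables with at most $j$ unset, so that $\zeta(S)=T_j^v$. The number of constraints that contain $v$ and arrive by time $t_*$ is Poisson with mean at most $kr$. Deleting $v$ from them gives independent short constraints, which are also independent of the process $(S_t)$.

If $T_j\le t_*$, these short constraints cover $S_{T_j}$ twice. Indeed, both ways of extending a member of $S_{T_j}$ to $v$ violate a constraint containing $v$, and no single NAE constraint is violated by both.

Let $1\le R\le rn$, and let $\vartheta\in[0,\infty]$ be the first time at which $\ell_R(S_t)<R/2$. If $T_j\le t_*$ and $T_j<\vartheta$, then the last value taken by $S_t$ before $\vartheta$ is a subset of $S_{T_j}$, and so is covered twice. Conditioning on the process $(S_t)$ and applying Lemma~\ref{lem:twice}, we see that this has probability at most $CR^{-4/3}$.

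After time $\vartheta$, by Markov's inequality, each period of length $R$ empties $S_t$ with conditional probability at least $1/2$. Therefore, for $y>0$,
\[
\Pr[\hat T_j^v-\hat T_j>y]\le CR^{-4/3}+2^{-\lfloor y/R\rfloor}\enspace .
\]
For $1\le y\le t_*$ take $R=y^{15/16}$, which bounds this probability by $Cy^{-5/4}$. For $y>t_*$ it is zero. Since $9/8<5/4$, this proves~\eqref{eq:mom} and Lemma~\ref{lem:del}.\hfill$\Box$

\section{Conclusions}\label{sec:conc}

We have shown that for every $k\ge3$, a random NAE constraint is worth between $2$ and $\lambda_k$ random clauses, both at the threshold and for the free energy. Consequently, a bound on either threshold gives a bound on the other, with the loss of only an additive constant. In one direction, the second moment calculation of~\cite{AM} already locates the $k$-SAT threshold to within $O(1)$. In the other, the solution of random $k$-SAT locates the NAE threshold to within $0.19$.

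We end with some questions.
\begin{enumerate}
\item Are both inequalities in Theorem~\ref{thm:main} strict for every $k\ge3$?
\item Over a larger domain, one can symmetrize a constraint under a group of permutations of the values. The proof of Theorem~\ref{thm:split} extends whenever the images of the forbidden set are disjoint and identically distributed. When does the ratio given by the first moment bound the exchange rate from the other side?
\item Theorem~\ref{thm:split} allows any distribution on the variables of a clause. For which distributions does the converse with the constant $\lambda_k$ hold?
\item Can a polynomial-time algorithm for random NAE $k$-SAT at density $r$ be turned into one for random $k$-SAT at every density below $2r$?
\end{enumerate}

\end{document}
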